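# How Much Gradient Disagreement Can Improve Prediction in Looped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

LoopAda pools squared gradient contributions from the repeated applications of a shared block. When the contributions disagree on nuisance coordinates, it is known to outperform constant-rate Adam after one update and over a short window of updates. We determine the limits of this advantage in looped linear regression. On an orthogonal Gaussian design, we find the minimax rate of pooled updates over all learning-rate schedules and horizons. If nuisance dispersion is a fixed multiple $\rho$ of signal dispersion, the sparse minimax risk is asymptotically $\rho^2$ times that of Adam. At the best schedule, disagreement on nuisance coordinates therefore hurts, and disagreement on signal coordinates helps. For LoopAda with its line search, we prove a lower bound in noise-dominated problems that covers all data-dependent scales and stopping times on every well-conditioned design. On an orthogonal design, the best attainable risk is asymptotically that of a clipping rule. In the two-predictor model used for the earlier finite-window result, no iterate of any run improves on the best first update, up to a relative error of $3\times10^{-6}$.

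## 1 Introduction

A looped network uses one block many times, and each use contributes to the gradient of the shared weights. Tian and Shen [1] proposed LoopAda, which builds the second moment of Adam [2] from the squares of these contributions. Coordinates whose contributions disagree then move more slowly. A loss-based rule proposes the step size, and an Armijo test [3] checks it.

Their analysis identifies a favorable case, in which disagreement is concentrated on nuisance predictors. In that case one LoopAda update can have lower prediction risk than one Adam update at any rate. In a two-predictor model, the risk ratio is at most $.65$ over updates 6 through 16, against constant Adam rates in $[0,.1]$. These results leave open how much longer training or data-dependent scales can add, and whether the ordering survives when Adam's rate varies.

Two features of the method answer these questions. First, pooling responds to the dispersion of a coordinate exactly as Adam responds to its amplitude. A nuisance coordinate with high dispersion is thus treated like a large signal. Second, the Armijo test bounds the total movement against the gradient. In noise-dominated problems, this prevents later updates from removing noise fitted by earlier ones.

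- **Minimax risk over schedules.** We determine the minimax rate of pooled updates for every dispersion ratio $\rho$ and all dimensions. For fixed $\rho$ we obtain the sharp sparse constant, which is $\rho^2$ times Adam's (Theorem 1). This reverses the roles that signal and nuisance dispersion have in [1].
- **Prediction risk over all scales and stopping times.** We bound the risk of every LoopAda iterate from below, with a matching upper bound on orthogonal designs (Theorem 2). With $d_S$ signal and $d_N$ nuisance predictors, pooling there gains at most a factor $1+\rho^2d_S/d_N$. Scheduled Adam can beat every run by a polynomial factor (Corollary 4.1).
- **Optimality of the first update.** On the parameter box of [1, Theorem 2], the first update already attains the smallest possible risk, up to the effect of the stabilizer (Theorem 3). With variable scales, the constant $.65$ can be lowered to $.021$ and cannot be lowered to $.019$ (Corollary 4.2).

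### Related Work

The closest work is [1], whose block and optimizer we use. Its lower bound for LoopAda concerns one update with dispersion on the signal. We know of no earlier risk lower bound for the favorable alignment, or for arbitrary scales and horizons.

The sparse Gaussian minimax constant is due to Donoho, Johnstone, Hoch, and Stern [4]. Our lower bound in Theorem 1 adapts the standard Bayes argument from that literature, and the upper bound uses thresholding and balanced ternary rounding. Wegel, Kur, and Rebeschini [5] obtain minimax rates for early-stopped mirror descent.

The relation between Adam and sign descent is well known. Wilson et al. [6] give least-squares problems on which adaptive methods remain on a sign ray. Ma, Wu, and E [7] derive the small-rate limit of Adam, which is the idea behind the upper bound in Theorem 2. Kunstner and Bach [8] study sign descent on diagonal quadratics. Gronich and Vardi [9] show that Adam's margin bias depends on its schedule. Our lower bounds require no small-step approximation.

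## 2 Looped Regression and Gradient Contributions

We use the linear shared block of [1, Section 4.2]. It has one trainable vector $w\in\mathbb R^d$, and its $T$ applications compute $f_w(x)=x^\top w$. If $g$ is the gradient, application $t$ contributes $c_{t,j}g_j$ to coordinate $j$, where
$$
\sum_t c_{t,j}=1,\qquad T\sum_t c_{t,j}^2=\kappa_j^2 .
$$
The dispersion factors $\kappa_j\ge1$ are fixed by the architecture. The pooled squared gradient in coordinate $j$ is $\kappa_j^2g_j^2$.

Partition the coordinates into nonempty sets $S$ and $N$, of sizes $d_S$ and $d_N$. The true vector $w^\star$ vanishes on $N$. Let $\kappa_j=\kappa_S$ on $S$ and $\kappa_j=\kappa_N$ on $N$, and put
$$
\rho=\kappa_N/\kappa_S .
$$
The favorable case in [1] is $\rho>1$.

For a fixed design $X$ with $n$ rows, put $G=X^\top X/n$. The training loss and excess prediction risk are
$$
F(w)=\frac1{2n}\|y-Xw\|^2,\qquad 
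\mathcal R(w)=\tfrac12(w-w^\star)^\top G(w-w^\star).
$$
Except in Section 4.3, $y\sim N(Xw^\star,n\sigma^2I)$. Every optimizer uses the full sample and starts from zero weights and moments. The negative gradient at iterate $w_k$ is
$$
r_k=r_0-Gw_k,\qquad r_0\sim N(Gw^\star,\sigma^2G).
$$
On an orthogonal design, $G=I$ and $r_k=Y-w_k$, where $Y=w^\star+\sigma\xi$ and $\xi\sim N(0,I)$.

## 3 Pooled Updates and LoopAda

### 3.1 Pooled Squared Gradients

At attempt $k$, the bias-corrected moments of the negative gradient are
$$
\widehat m_k=\sum_{i<k}\pi_{k,i}r_i,\qquad 
\widehat v_k=\sum_{i<k}\omega_{k,i}r_i^{\odot2}.
$$
The probability weights on $i=0,\ldots,k-1$ satisfy $\pi_{k,i}\propto .9^{k-i}$ and $\omega_{k,i}\propto .999^{k-i}$. With stabilizer $\epsilon>0$, the pooled direction is
$$
p_{k,j}=\frac{\widehat m_{k,j}}{\kappa_j\sqrt{\widehat v_{k,j}}+\epsilon}. \tag{1}
$$
A *schedule* is a finite deterministic sequence $\eta_1,\ldots,\eta_K\ge0$. It generates the updates $w_k=w_{k-1}+\eta_kp_k$. Taking every $\kappa_j=1$ gives Adam.

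**Proposition 3.1 (Dispersion acts as amplitude).** *Let $G=I$ and fix a schedule. Let $\Psi(z)$ be the output of scalar Adam on the loss $(w-z)^2/2$, with rates $\eta_k/\kappa_S$ and stabilizer $\epsilon/\kappa_S$. Then the pooled output is*
$$
w_{K,j}=\Psi(Y_j)\quad(j\in S),\qquad 
w_{K,j}=\rho^{-1}\Psi(\rho Y_j)\quad(j\in N). \tag{2}
$$

*Proof.* Put $a=\kappa_j/\kappa_S$. The residual $aY_j-aw_{k,j}$ has moments $a\widehat m_{k,j}$ and $a^2\widehat v_{k,j}$. The increment of $aw_{k,j}$ is
$$
a\eta_kp_{k,j}=\frac{\eta_k}{\kappa_S}\,
\frac{a\widehat m_{k,j}}{\sqrt{a^2\widehat v_{k,j}}+\epsilon/\kappa_S}.
$$
This is the stated Adam recursion with response $aY_j$. ∎

### 3.2 Step-Size Selection

LoopAda [1, Algorithm 1] uses (1) when $r_{k-1}^\top p_k>0$. Otherwise it replaces $p_k$ by the fallback direction $r_{k-1}/(\sqrt{\widehat v_k}+\epsilon)$. Since there is one tensor, norm matching and block scaling only change the scalar multiplier.

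The first trial multiplier $\alpha$ is proportional to a scale $\gamma>0$, subject to movement caps. For the block factors $T^{-\beta}\ge10^{-12}$ considered in [1], the caps are inactive when $\alpha\le1$ and $\alpha\|p_k\|\le.1$. The multiplier is halved until a trial passes the Armijo test. After eight failures the weights stay fixed. In every branch, the displacement $\Delta_k=w_k-w_{k-1}$ satisfies
$$
\Delta_k=\alpha_kp_k,\quad \alpha_k\ge0,\qquad 
F(w_{k-1})-F(w_k)\ge .05\,r_{k-1}^\top\Delta_k. \tag{3}
$$

A *run* is this procedure with any positive scales $\gamma_1,\gamma_2,\ldots$. The scales may depend on the data and on $w^\star$. For the realized data, define
$$
\mathcal R^\ast=\inf_{\text{runs}}\ \inf_{K\ge0}\ \mathcal R(w_K).
$$
Our lower bounds on $\mathcal R^\ast$ use only (3).

We record two properties of the moment weights. The ratio $\pi_{k,i}/\omega_{k,i}$ increases with $i$ and is at most $100$, while $\omega_{k,k-1}\ge.001$. Hence, coordinatewise,
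$$
|\widehat m_k|\le10\sqrt{\widehat v_k},\qquad |r_{k-1}|\le32\sqrt{\widehat v_k}. \tag{4}
$$
Summation by parts gives
$$
r_{k-1}-\widehat m_k=\sum_{i=1}^{k-1}a_{k,i}(r_i-r_{i-1}),\qquad 
0\le a_{k,i}=\frac{.9^{k-i}-.9^k}{1-.9^k}\le .9^{k-i}. \tag{5}
$$

**Proposition 3.2 (Loss decrease controls total movement).** *Suppose the eigenvalues of $G$ lie in $[1/L,L]$. Every run satisfies*
$$
\Delta_k^\top G\Delta_k\le38\{F(w_{k-1})-F(w_k)\}, \tag{6}
$$
$$
\sum_{k=1}^K\sum_{j=1}^d|r_{k-1,j}\Delta_{k,j}|
\le(20+684L^2)\{F(0)-F(w_K)\}. \tag{7}
$$

*Proof.* The decrease at step $k$ is $D_k=r_{k-1}^\top\Delta_k-\Delta_k^\top G\Delta_k/2$. By (3), $r_{k-1}^\top\Delta_k\le20D_k$, which gives (6).

If $r_{k-1,j}\Delta_{k,j}<0$, the step is pooled, and $\widehat m_{k,j}$ and $r_{k-1,j}$ have opposite signs. Then $|r_{k-1,j}|\le|r_{k-1,j}-\widehat m_{k,j}|$. By (5) and Cauchy–Schwarz,
$$
\sum_j|r_{k-1,j}\Delta_{k,j}|
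\le20D_k+2L\sum_{i<k}.9^{k-i}\|\Delta_k\|\|\Delta_i\|.
$$
Summed over $k$, the last term is at most $18L\sum_k\|\Delta_k\|^2$. By (6), this is at most $684L^2\sum_kD_k$. ∎

## 4 Prediction Risk in Regression

### 4.1 Minimax Risk over Learning-Rate Schedules

Let $G=I$. For an amplitude bound $b>0$, define
$$
V_\rho(b)=\inf_{\epsilon>0}\ \inf_{\text{schedules}}\ 
\sup_{\|w^\star\|_\infty\le b,\ w^\star_N=0}\mathbb E\,\mathcal R(w_K),
\qquad V_\rho=\sup_{b>0}V_\rho(b).
$$
By Proposition 3.1, these values depend on the dispersion factors only through $\rho$. The values for Adam are $V_1(b)$ and $V_1$. Put $\ell=\log(d_N/d_S)$.

**Theorem 1 (Minimax risk of pooled updates).**

*(a) For all $d_S,d_N\ge1$ and $\rho,\sigma>0$, up to universal constant factors,*
$$
V_\rho\asymp\sigma^2d_S\Big\{1+\rho^2\log\Big(1+\frac{d_N}{\rho^2d_S}\Big)\Big\}.
$$

*(b) If $\rho$ is fixed and $\ell\to\infty$, then uniformly in $b>0$,*
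$$
V_\rho(b)=\{1+o(1)\}\,\frac{d_S}{2}\min\{b^2,\ 2\rho^2\sigma^2\ell\}.
$$
*In particular, $V_\rho/V_1\to\rho^2$.*

*(c) If $\ell\to\infty$ and $\rho^2\ell\to0$, then $V_\rho=\{1+o(1)\}\,\sigma^2d_S/2$.*

Supplementary Section A gives the proof. By (b), scheduled Adam attains the classical sparse minimax risk $\sigma^2d_S\ell$ for half-squared loss. For fixed $\rho>1$, pooling gives no leading-order gain at any amplitude bound, and it loses a factor $\rho^2$ at large bounds. By (a), once $\rho^2\ge d_N/d_S$, the risk has the order $\sigma^2d$ of unregularized least squares. By (c), enough dispersion on the signal gives the risk of an oracle that knows $S$.

Equation (2) explains the reversal. To suppress the nuisance coordinates, $\Psi$ must be small on most arguments up to $\rho\sigma\sqrt{2\ell}$. It then also suppresses signals of that size.

The lower bounds hold for every $\epsilon>0$. The attaining schedules are theoretical constructions: they use a sufficiently small stabilizer and separate their nonzero rates by stretches of zero rates.

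### 4.2 Prediction Risk over All Scales and Stopping Times

Theorem 1 does not cover LoopAda's data-dependent steps or its fallback. For the complete algorithm, the relevant quantity is
$$
C_\rho(w^\star)=\frac12\min_{u\ge0}\Big\{\sum_{j\in S}(|w_j^\star|-\rho u)_+^2+d_Nu^2\Big\}.
$$
It is the best risk of an idealized clipping rule. Each nuisance weight has magnitude $u$, and each signal weight is the true coefficient clipped at $\rho u$.

**Theorem 2 (Smallest risk over all LoopAda runs).** *Consider a sequence of problems with $\rho\ge1$ and*
$$
d_S=o(d_N),\qquad \|w^\star\|^2=o(d_N\sigma^2),\qquad \epsilon=o(\sigma). \tag{8}
$$
*The dispersion factors may vary along the sequence.*

*(a) If the eigenvalues of $G$ lie in $[1/L,L]$ for a fixed $L$, then*
$$
\mathcal R^\ast\ge\{1-o_P(1)\}\,L^{-1}C_{32\rho}(w^\star).
$$

*(b) If $G=I$ and $d_S\sigma^2=o\{C_\rho(w^\star)\}$, then*
$$
\mathcal R^\ast=\{1+o_P(1)\}\,C_\rho(w^\star).
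$$

The proof is in Supplementary Section B. Condition (8) says that nuisance noise dominates the signal in total and that the stabilizer is negligible.

The triangle inequality gives $\|(|w_S^\star|-\rho u)_+\|\ge\|w^\star\|-\rho u\sqrt{d_S}$. Minimizing over $u$ yields
$$
C_\rho(w^\star)\ge\frac{\|w^\star\|^2/2}{1+\rho^2d_S/d_N}, \tag{9}
$$
with equality when the signal amplitudes are equal. In case (b), LoopAda therefore improves on the zero predictor by at most a factor $1+\rho^2d_S/d_N$, asymptotically. A constant-factor gain requires $\rho^2\gtrsim d_N/d_S$. If the contributions do not cancel, so that all $c_{t,j}\ge0$, then $\rho^2\le T$. The loop depth must then be at least of order $d_N/d_S$.

**Corollary 4.1 (Scheduled Adam can beat every run).** *Assume (8), $G=I$, and $1\le\rho^2=O(d_N/d_S)$. Let every signal amplitude equal $b$, where $\sigma^2\ell=o(b^2)$. There is $c>0$ such that $\mathcal R^\ast\ge c\,d_Sb^2$ with probability tending to one. Adam with a suitable schedule and sufficiently small $\epsilon$ has expected risk at most $\{1+o(1)\}d_S\sigma^2\ell$.*

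This follows from Theorem 1(b), Theorem 2(b), and (9). Taking $b^2=\sigma^2d_N/(d_S\ell)$ makes the ratio at least $(d_N/d_S)^{1-o(1)}$.

### 4.3 Prediction Risk in the Two-Predictor Model

We now take the linear model of [1, Theorem 2]. It has $G=I$, $w^\star=(\mu,0)$, $Y=(\mu,\pm\sigma)$, dispersion factors $(1,\kappa)$, and $\epsilon=10^{-8}$. The parameters $\mu,\sigma,\kappa$ are within relative error $10^{-5}$ of $.01,.1,10$, respectively.

**Theorem 3 (Optimality of the first update).** *For all these parameters and either noise sign,*
$$
\frac{\mu^2}{2(1+\kappa^2)}\le\mathcal R^\ast
\le\Big(1+\frac\epsilon\mu\Big)^2\frac{\mu^2}{2(1+\kappa^2)}.
$$
*One accepted update achieves the upper bound.*

Let $\mathcal A$ be the infimum of Adam's risk over updates $6,\ldots,16$ and constant rates in $[0,.1]$. Theorem 2 of [1] gives $\max_{6\le k\le16}\mathcal R(w_k)\le.65\,\mathcal A$ for LoopAda at a constant scale near $1/256$.

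**Corollary 4.2 (The best separation constant).** *Some run satisfies $\max_{1\le k\le16}\mathcal R(w_k)\le.021\,\mathcal A$. Every iterate of every run satisfies $\mathcal R(w_k)>.019\,\mathcal A$.*

Supplementary Section C proves both statements. To beat the first update, the nuisance weight would have to pass its noisy response and then return almost to zero. Momentum allows such paths in principle, but (6) shows that the available loss decrease is too small.

## 5 Discussion

The value of disagreement depends on how steps are chosen. Under the Armijo rule, nuisance dispersion helps, and Theorems 2 and 3 give the exact extent of the gain in their settings. Under unrestricted schedules, the same dispersion raises the minimax risk. The comparisons in [1] therefore do not extend to a general advantage over scheduled Adam.

Our results concern full-sample gradients and dispersion factors that are constant along the trajectory. They do not cover the nonlinear minibatch experiments of [1], where disagreement changes during training. The sharp constant in Theorem 2(a) and the value of $\mathcal R^\ast$ when $\|w^\star\|^2\gtrsim d_N\sigma^2$ remain open.

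# Supplementary Material

## Guide to the Proofs

| Main-text result | Proof location |
|---|---|
| Theorem 1 | Upper bounds (Section A.1) and lower bounds (Section A.2) |
| Theorem 2 | General designs (Section B.1) and orthogonal designs (Sections B.2–B.3) |
| Theorem 3 | Lower bound (Sections C.1–C.2) and attainment (Section C.3) |
| Corollary 4.2 | Section C.3 |

## A Proof of Theorem 1

By (2), it suffices to study scalar Adam maps $\Psi$. In this section, $\xi$ is a scalar standard normal variable with density $\phi$, and $\zeta=d_N/(\rho^2d_S)$.

### A.1 Upper Bounds

We show that for all $b,\tau>0$,
$$
2V_\rho(b)\le d_S\sigma^2(1+\rho\tau)^2+4d_N\sigma^2\,\mathbb E[\xi^2\mathbf 1\{|\xi|>\tau\}]. \tag{A.1}
$$

**Rounding by sign steps.** Put $\lambda=\rho\sigma\tau$. A sign step of size $\eta$ maps a residual $z$ to $z-\eta\operatorname{sign}z$. Two such steps leave $z$ fixed if $0<|z|<\eta$, and subtract $2\eta\operatorname{sign}z$ if $|z|>\eta$. The pair never increases $|z|$, and it sends magnitudes below $3\eta$ to magnitudes below $\eta$.

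Apply pairs of sizes $3^{m-1}\lambda,\ldots,3\lambda,\lambda$ to a response $z\notin\lambda\mathbb Z$. No residual lies in $\lambda\mathbb Z$. The fitted value $\Psi_m(z)$ satisfies
$$
|\Psi_m(z)|\le2|z|\mathbf 1\{|z|>\lambda\},\qquad 
|\Psi_m(z)-z|\le\lambda+|z|\mathbf 1\{|z|>3^m\lambda\}.
$$
Substitute $\Psi_m$ in (2). The first inequality gives the nuisance term of (A.1). The second, with Minkowski's inequality, gives the signal term as $m\to\infty$, uniformly over means in $[-b,b]$.

**Realization by Adam.** Fix $m$ and insert $M$ zero rates before each of the $2m$ rates above. By (4), all iterates are bounded by ten times the sum of the rates. At each nonzero rate, residuals from before the latest pause have total weight at most $.999^M$ in either moment.

Let $M\to\infty$ and let the stabilizer tend to zero. By induction over the nonzero rates, the current residual converges to its nonzero sign-step counterpart, and Adam's direction converges to its sign. Thus $\Psi(z)\to\Psi_m(z)$ boundedly for $z\notin\lambda\mathbb Z$. The densities of $N(\theta,\sigma^2)$ with $|\theta|\le b$ have an integrable envelope. Dominated convergence gives uniform convergence of the risks, proving (A.1).

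**Choice of threshold.** For (a), take $\tau^2=4\log(1+\zeta)$. The expectation in (A.1) is at most
$$
e^{-\tau^2/4}\,\mathbb E[\xi^2e^{\xi^2/4}]=2^{3/2}/(1+\zeta).
$$
Since $d_N/(1+\zeta)\le\rho^2d_S\log(1+\zeta)$, the upper bound follows.

For (b), take $\tau^2=2\ell$. The expectation is $O(\sqrt\ell\,e^{-\ell})$, so $2V_\rho(b)\le\{1+o(1)\}2\rho^2\sigma^2d_S\ell$. The zero schedule also gives $2V_\rho(b)\le d_Sb^2$. For (c), take $\tau^2=4\ell$. Then $\rho\tau\to0$ and the nuisance term is $o(d_S\sigma^2)$.

### A.2 Lower Bounds

Give all signal coefficients a common value $\theta$. By (2),
$$
2\mathbb E\mathcal R=d_S\,\mathbb E\{\Psi(\theta+\sigma\xi)-\theta\}^2
+\frac{d_N}{\rho^2}\,\mathbb E\,\Psi(\rho\sigma\xi)^2. \tag{A.2}
$$
The arguments below hold for every measurable $\Psi$.

**Part (c).** By the van Trees inequality [10], every estimator of $\theta\in[-b,b]$ from $N(\theta,\sigma^2)$ has maximum mean squared error at least $(\sigma^{-2}+\pi^2b^{-2})^{-1}$. Letting $b\to\infty$ gives $2V_\rho\ge d_S\sigma^2$ for all parameters.

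**Part (a).** Put
$$
\tau^2=\tfrac29\log\{1+\max(\zeta,1)\},\qquad a=\rho\sigma\tau .
$$
Then $\tau>.39$. If $a<\sigma$, then $\rho^2\log(1+\zeta)<9/2$, and the preceding bound suffices.

Otherwise draw $\theta$ uniformly from $[a,2a]$. The signal observation has density at most $1/a$ and lies in $[0,3a]$ with probability at least $2/3$. Let
$$
B=\{z\in[0,3a]:\Psi(z)\ge a/2\}.
$$
If $B$ has length at most $a/3$, the signal error exceeds $a/2$ with probability at least $1/3$. The first term of (A.2) then has prior mean at least $d_Sa^2/12$. If $B$ is longer, the second term is at least
$$
\frac{d_N}{\rho^2}\cdot\frac{a^2}{4}\cdot\frac a3\cdot\frac{\phi(3\tau)}{\rho\sigma}
=\frac{d_Sa^2}{12}\,\zeta\tau\phi(3\tau)
\ge\frac{d_Sa^2}{12}\,(.07)\min(\zeta,1).
$$
Finally, $a^2\min(\zeta,1)\ge\frac29(\log2)\rho^2\sigma^2\log(1+\zeta)$. Together with $2V_\rho\ge d_S\sigma^2$, this proves (a).

**Part (b).** Fix $\delta\in(0,1)$ and take $\theta=\min\{b,(1-\delta)\rho\sigma\sqrt{2\ell}\}$. Let $f$ and $h$ be the densities of $N(\theta,\sigma^2)$ and $N(0,\rho^2\sigma^2)$. Minimizing the integrand of (A.2) at each $z$ gives
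$$
2\mathbb E\mathcal R\ge d_S\theta^2\int f\,\frac{\Lambda}{1+\Lambda},\qquad 
\Lambda(z)=\frac{d_Nh(z)}{\rho^2d_Sf(z)}
\ge\rho^{-3}\exp\Big(\ell-\frac{z^2}{2\rho^2\sigma^2}\Big).
$$
On the interval $|z|\le(1-\delta/2)\rho\sigma\sqrt{2\ell}$, we have $\Lambda\to\infty$ uniformly. The probability of this interval under $f$ tends to one uniformly in $b$. Hence $2V_\rho(b)\ge\{1-o(1)\}d_S\theta^2$. Letting $\delta\downarrow0$ completes the proof. ∎

## B Proof of Theorem 2

Put $u_k=\alpha_k/\kappa_N$ at a pooled step and $u_k=\alpha_k$ at a fallback step. Let $\bar u_k=\sum_{i\le k}u_i$. Since $\rho\ge1$, (4) gives
$$
|\Delta_{k,j}|\le32u_k\quad(j\in N),\qquad 
|\Delta_{k,j}|\le32\rho u_k\quad(j\in S). \tag{B.1}
$$

### B.1 Well-Conditioned Designs

Constants in this subsection depend only on $L$. All estimates are uniform over runs and horizons.

*Step 1: An event depending only on the data.* Put $U=\sigma\sqrt{d_N}$. By (8), we can choose $\delta\to0$ so slowly that $\|w^\star\|/U$, $\sqrt{d_S/d_N}$, and $\epsilon/\sigma$ are all $o(\delta^6)$. With probability tending to one,
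$$
\|r_0\|\le2\sqrt L\,U,\qquad \|r_{0,S}\|\le\delta^6U,\qquad 
\#\{j\in N:|r_{0,j}|<\delta\sigma\}\le\sqrt\delta\,d_N .
$$
The first bound follows from the law of large numbers, and the others from Markov's inequality. For the third, each $r_{0,j}$ is normal with variance at least $\sigma^2/L$, so $\Pr(|r_{0,j}|<\delta\sigma)\le\sqrt L\,\delta$. We work on this event.

Both $C_\rho$ and $C_{32\rho}$ are at most $\|w^\star\|^2/2$. It therefore suffices to consider a run and an index $K$ with $\mathcal R(w_K)\le\|w^\star\|^2/2$. Then $\|w_K\|\le(1+\sqrt L)\|w^\star\|$, and
$$
F(0)-F(w_K)\le r_0^\top w_K=O(\delta^6U^2).
$$
By (7),
$$
\sum_{k\le K}\sum_j|r_{k-1,j}\Delta_{k,j}|=O(\delta^6U^2). \tag{B.2}
$$

*Step 2: Steps near the origin.* Call step $k$ *regular* if $\|w_i\|\le\delta^2U$ for all $i<k$. At such a step, each of
$$
r_{k-1}-r_0,\qquad \widehat m_k-r_0,\qquad \sqrt{\widehat v_k}-|r_0|
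$$
has norm at most $L\delta^2U$. For the last vector, apply the reverse triangle inequality in $L^2(\omega_{k,\cdot})$ to each coordinate and sum the squares.

At most $3L^2\delta\,d_N$ coordinates have one of these three deviations larger than $\delta^{3/2}\sigma$. Hence all but $O(\sqrt\delta\,d_N)$ nuisance coordinates satisfy
$$
\Delta_{k,j}=\{1+O(\sqrt\delta)\}\,u_k\operatorname{sign}r_{0,j},\qquad 
|r_{k-1,j}|\ge\delta\sigma/2 . \tag{B.3}
$$
This holds for both pooled and fallback steps.

*Step 3: Every step is regular.* The first step is regular. Suppose steps $1,\ldots,k$ are regular, where $k\le K$. By (B.3), they contribute at least $\delta\sigma d_N\bar u_k/4$ to (B.2). Thus $\bar u_k=O(\delta^5\sigma)$, and (B.1) gives $\|w_{k,N}\|=O(\delta^5U)$. Since $F(w_k)\le F(0)$,
$$
\frac{\|w_k\|^2}{2L}\le r_0^\top w_k\le\delta^6U\|w_k\|+O(\delta^5U^2).
$$
Therefore $\|w_k\|=O(\delta^{5/2}U)$, which is below $\delta^2U$ for small $\delta$. By induction, all $K$ steps are regular.

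*Step 4: The risk bound.* At each step, use (B.3) on the typical nuisance coordinates and (B.1) on the others. Summing over steps gives
$$
\sum_{j\in N}w_{K,j}\operatorname{sign}r_{0,j}\ge\{1-O(\sqrt\delta)\}\,d_N\bar u_K .
$$
By Cauchy–Schwarz,
$$
\|w_{K,N}\|^2\ge\{1-o(1)\}\,d_N\bar u_K^2. \tag{B.4}
$$
For $j\in S$, (B.1) gives $|w_{K,j}-w_j^\star|\ge(|w_j^\star|-32\rho\bar u_K)_+$. Since $\mathcal R(w)\ge\|w-w^\star\|^2/(2L)$, part (a) follows.

### B.2 The Sharp Lower Bound on an Orthogonal Design

Fix $j\in S$, and assume by symmetry that $Y_j>0$. As long as $r_{0,j},\ldots,r_{k-1,j}$ are positive, they form a nonincreasing sequence. Since $\pi_{k,i}/\omega_{k,i}$ increases with $i$, Chebyshev's association inequality and Jensen's inequality give
$$
r_{k-1,j}\le\widehat m_{k,j}\le\sum_{i<k}\omega_{k,i}r_{i,j}\le\sqrt{\widehat v_{k,j}}. \tag{B.5}
$$
Thus $0\le\Delta_{k,j}\le\rho u_k$ at such a step. If the residual becomes nonpositive by step $K$, then $\rho\bar u_K\ge Y_j$. In either case, $|r_{K,j}|\ge(|Y_j|-\rho\bar u_K)_+$. It follows that
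$$
\|w_{K,S}-w_S^\star\|\ge\|(|w_S^\star|-\rho\bar u_K)_+\|-2\sigma\|\xi_S\|.
$$
Combining this with (B.4) gives
$$
\sqrt{2\mathcal R(w_K)}\ge\{1-o(1)\}\sqrt{2C_\rho}-2\sigma\|\xi_S\|.
$$
The last term is $o_P(\sqrt{C_\rho})$ by assumption.

### B.3 Attainment

Let $u$ minimize the expression defining $C_\rho$, and put $\tau=\kappa_Nu(1+\epsilon/\sigma)$. Consider the equation
$$
\dot w_j=\frac{Y_j-w_j}{\kappa_j|Y_j-w_j|+\epsilon},\qquad w(0)=0 .
$$
Its right side is Lipschitz, so no nonzero residual vanishes in finite time. Nuisance coordinates have speed at most $1/\kappa_N$. A signal coordinate has speed at least $1/\{\kappa_S(1+\epsilon/\sigma)\}$ while its residual has magnitude at least $\sigma$. At time $\tau$,
$$
|w_j|\le u(1+\epsilon/\sigma)\quad(j\in N),\qquad 
|Y_j-w_j|\le\max\{\sigma,|Y_j|-\rho u\}\quad(j\in S).
$$
Hence
$$
\sqrt{2\mathcal R\{w(\tau)\}}\le(1+\epsilon/\sigma)\sqrt{2C_\rho}+\sigma\sqrt{d_S}+2\sigma\|\xi_S\|
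=\{1+o_P(1)\}\sqrt{2C_\rho}.
$$

It remains to show that runs approximate $w(\tau)$. Fix the problem and $Y\ne0$, and take $K$ pooled steps with multiplier $\alpha=\tau/K$. By (4), each step has length $O(\alpha)$. The moment weights decay geometrically, so uniformly in $k$,
$$
\widehat m_k=r_{k-1}+O(\alpha),\qquad \sqrt{\widehat v_k}=|r_{k-1}|+O(\alpha).
$$
The recursion is thus Euler's method with local error $O(\alpha^2)$. By Gronwall's inequality, it converges uniformly to the solution as $K\to\infty$.

For large $K$, the slopes $r_{k-1}^\top p_k$ are bounded below by a positive constant. The fallback is then unused, the caps are inactive, and the decrease $\alpha r_{k-1}^\top p_k-O(\alpha^2)$ passes the Armijo test. Choosing each $\gamma_k$ to propose the multiplier $\alpha$ makes this recursion a run. Thus $\mathcal R^\ast\le\mathcal R\{w(\tau)\}$. ∎

## C Proofs of Theorem 3 and Corollary 4.2

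By symmetry, take the positive noise sign. In Sections C.1 and C.2, divide the weights, responses, and $\epsilon$ by $\mu$. This preserves (3). Write $r_k=(x_k,y_k)$, so that $r_0=(1,\sigma)$, where now $\sigma,\kappa\in[9.999,10.001]$. Suppose, for a contradiction, that
$$
\|w_K-(1,0)\|<\delta:=(1+\kappa^2)^{-1/2}<.0996 . \tag{C.1}
$$

### C.1 Comparison before a Sign Change

We claim that if $x_i,y_i>0$ for all $i<k$, then $q_i=x_i/y_i$ is nonincreasing for $i<k$, and
$$
q_{k-1}\Delta_{k,2}\le\Delta_{k,1}\le\kappa\Delta_{k,2}. \tag{C.2}
$$
The left inequality implies $q_k\le q_{k-1}$ when $y_k>0$. By induction, it suffices to derive (C.2) from the monotonicity of $q_0,\ldots,q_{k-1}$.

Put $A_j=\sqrt{\widehat v_{k,j}}$, and let $\lambda$ be the ratio of the two numerators of $p_k$. At a fallback step, $\lambda=q_{k-1}$. At a pooled step, $\lambda$ is the mean of $q_i$ under weights proportional to $\pi_{k,i}y_i$. Also, $(A_1/A_2)^2$ is the mean of $q_i^2$ under weights proportional to $\omega_{k,i}y_i^2$.

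The ratio of the first weights to the second increases with $i$, because $y_i$ is nonincreasing. The inequalities of Chebyshev and Jensen therefore give
$$
q_{k-1}\le\lambda\le A_1/A_2\le1 .
$$
For a nonzero step,
$$
\frac{\Delta_{k,1}}{\Delta_{k,2}}=\lambda\,\frac{\kappa'A_2+\epsilon}{A_1+\epsilon},\qquad \kappa'\in\{1,\kappa\}.
$$
This ratio lies between $\lambda$ and $\kappa$, proving (C.2).

Suppose that $y_k>0$ for all $k\le K$, so that $w_{k,2}$ is nondecreasing. If $x_k$ also stays positive, (C.2) gives $w_{K,1}\le\kappa w_{K,2}$. This half-plane has distance $\delta$ from $(1,0)$. Otherwise, at the first index $s$ with $x_s\le0$, (C.2) gives $w_{s,2}\ge1/\kappa>\delta$. Both cases contradict (C.1).

There is therefore a first index $c$ with $y_c\le0$. Since $y_K>9.899$, we have $c<K$.

### C.2 Excluding an Overshoot and Return

Put $E_k=19(\|r_0\|^2-\|r_k\|^2)$. By (6) and (C.1),
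$$
\|\Delta_k\|^2\le E_k-E_{k-1},\qquad E_K\le19(1+2\sigma\delta)<56.86 .
$$

*Step 1: The cost of returning.* Let $k\le K$ be the last index with $y_k>y_{k-1}$. Then $k>c$ and $y_k\ge y_K$. The second numerator of $p_k$ is negative, so (5) gives
$$
y_k\le\sum_{i=c+1}^k.9^{k-i}(y_i-y_{i-1})_+ .
$$
Earlier terms vanish because $y_i$ is nonincreasing through index $c$. At a fallback step, the bound follows directly from $y_{k-1}<0$. By Cauchy–Schwarz, $E_K-E_c\ge(1-.81)y_K^2>18.61$. Consequently, for $k\le c$,
$$
E_k<38.3,\qquad E_k/19<2.02,\qquad \|\Delta_k\|<6.2,\qquad \|r_k\|^2>98.96 . \tag{C.3}
$$
In particular, $y_{c-1}<6.2$ and $x_{c-1}^2>60.5$.

*Step 2: The first sign change of the signal residual.* The sequence $x_k$ stays in $(0,1]$ until it first becomes nonpositive. This must therefore happen at some index $s\le c-1$. Put $P=-x_s\in[0,6.2)$. By (C.2), $y_s\le\sigma-(1+P)/\kappa$. For $s\le k<c$, we have $0<y_k\le y_s$, and hence
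$$
x_k^2=1+\sigma^2-y_k^2-E_k/19\ge H(P)-E_k/19, \tag{C.4}
$$
where
$$
H(P)=1+1.999(1+P)-.0101(1+P)^2 .
$$
The function $H$ increases on $[0,6.2]$, and $H(P)-P^2$ is concave. We use the following lower bounds.

| $P$ | $0$ | $2.36$ | $2.7$ |
|---|---|---|---|
| $H(P)$ | $2.988$ | $7.602$ | $8.258$ |
| $H(P)-P^2$ | $2.988$ | $2.032$ | $.968$ |

At $k=s$, (C.4) gives $E_s/19\ge H(P)-P^2$. By (C.3) and concavity, $P>2.36$. Then (C.4) gives $|x_k|>2.36$ for $s\le k<c$.

Put $a=x_{s-1}\in(0,1]$. Since $E_{s-1}\ge19(1-a^2)\ge19(1-a)$,
$$
E_s\ge19(1-a)+(a+P)^2\ge(1+P)^2>11.28 . \tag{C.5}
$$
The middle inequality uses $1+a+2P<19$.

*Step 3: There is no second sign change before $c$.* By (C.4), such a step would have squared length at least $4\{H(P)-2.02\}$. If $P\le2.7$, concavity gives $E_s\ge19(.968)$, and so
$$
E_c\ge19(.968)+4(5.582)>40 .
$$
If $P>2.7$, (C.5) gives
$$
E_c\ge3.7^2+4(6.238)>38.6 .
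$$
Both contradict (C.3). Thus $x_k<-2.36$ for $s\le k<c$.

*Step 4: The cost of overshooting.* Let $k$ be the first index with $x_k<-6.2$. Steps 1–3 give $s<k\le c-1$. Since $x_i\le1$ for all $i\le k$,
$$
\sum_{i\le k}.9^{k-i}x_i\le-6.2-.9(2.36)+8.1<0 .
$$
The first moment of the signal coordinate is therefore negative at attempt $k+1$, and it stays negative while $x$ does. Both types of step then make $x$ nondecreasing, so $x_{c-1}^2\le x_k^2$. It follows that
$$
E_c-E_k\ge19(y_k^2-y_{c-1}^2)+y_{c-1}^2\ge y_k^2 .
$$
Since $|x_{k-1}|\le6.2$, (C.3) gives $y_{k-1}^2>60.5$. Hence
$$
E_c\ge E_s+(y_{k-1}-y_k)^2+y_k^2\ge E_s+\tfrac12y_{k-1}^2>41 .
$$
This contradicts (C.3) and proves the lower bound in Theorem 3.

### C.3 Attainment and the Separation Constant

**The first update.** Return to the original units. The first direction is
$$
p=\Big(\frac{\mu}{\mu+\epsilon},\ \frac{\sigma}{\kappa\sigma+\epsilon}\Big).
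$$
Choose $\gamma_1$ to propose $\alpha=\mu p_1/\|p\|^2$. Then $\alpha<1$ and $\alpha\|p\|\le\mu$, so the caps are inactive. Since $\alpha\|p\|^2\le Y^\top p$, the loss decreases by at least $\alpha Y^\top p/2$, and the trial is accepted. Its risk is $\mu^2p_2^2/(2\|p\|^2)$. The inequality $p_2/p_1\le(1+\epsilon/\mu)/\kappa$ gives the upper bound in Theorem 3. ∎

**Proof of Corollary 4.2.** This first update has risk below $4.96\times10^{-7}$. Sufficiently small later scales keep the next fifteen risks below $5\times10^{-7}$. Tian and Shen prove that $\mathcal A\ge2.4\times10^{-5}$ throughout the parameter box [1, Supplementary Section D.4]. The ratio is therefore below $.021$.

For the converse, run Adam for six updates at rate $\mu/12$. Direct evaluation shows that its six signal directions are at least $.99,.99,.99,.98,.96,.95$. By (B.5), all its directions have magnitude at most one. The signal weight thus lies in $[.488\mu,.5\mu]$, and the nuisance weight has magnitude at most $.5\mu$. Hence $\mathcal A\le.257\mu^2$, and Theorem 3 gives
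$$
\frac{\mathcal R^\ast}{\mathcal A}\ge\frac1{2(.257)(1+\kappa^2)}>.019 .\qquad∎
$$
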